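\documentclass[reqno]{article}
\usepackage{amssymb,amsmath}
\def\Og{\mathcal{O}}
\def\Om{\Omega}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Cost{\mathcal{C}}
\def\Hs{\mathcal{H}}
\def\Ks{\mathcal{K}}
\def\Ls{\mathcal{L}}
\def\Es{\mathcal{E}}
\def\Xs{\mathcal{X}}
\newcommand{\Fin}{\hfill$\Box$\medskip}
\newcommand{\Proof}[1][]{\noindent{\sc Proof#1:} }
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{The cost of fast null controls for a semilinear parabolic-elliptic system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of driving the unit ball of $L^2$ to zero in a short time $T$, for a semilinear heat equation coupled in both directions, through constants, to a linear elliptic equation. The domain is smooth and one control acts, in either equation, on a non-dense open set. The reaction term is Lipschitz and lies at bounded distance from a function that is linear on each half-line. For a linear reaction, the logarithm of the cost is of order $1/T$. If the two slopes differ, its order is $\log(1/T)$, so that the cost is polynomial. If the slopes agree, but the reaction is nonlinear and mildly regular at the origin, its order is $T^{-1/2}\log^{3/2}(1/T)$. Both gains disappear when either coupling is removed.
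\end{abstract}

\noindent{\bf Mathematics Subject Classification 2020:} 93B05, 93C20, 35K58, 35M33.

\noindent{\bf Keywords:} Parabolic-elliptic systems, cost of fast controls, saturation.

\section{Introduction and main results}

Let $\Om\subset\R^N$ ($N\geq1$) be a bounded connected open set whose boundary $\Gamma$ is of class $C^\infty$. For $T\in(0,1]$, set $Q=\Om\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The control region is a non-empty open set $\Og\subset\Om$ with $\Om\setminus\overline\Og\neq\emptyset$. We write $(\cdot\,,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Om)$, and $s^+=\max(s,0)$. Constants $C$ may change from line to line and never depend on $T$. The notation $f\asymp g$ means that $g/C\leq f\leq Cg$ for all small $T$.

We are concerned with the systems
\begin{equation}\label{S1}
\left\{\begin{array}{l}
y_t-\Delta y=F_0(y)+bz+v1_\Og\ \text{ in } Q,\\
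-\Delta z=cy+dz\ \text{ in } Q,\\
y=z=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y^0\ \text{ in }\Om
\end{array}\right.
\end{equation}
and
\begin{equation}\label{S2}
\left\{\begin{array}{l}
y_t-\Delta y=F_0(y)+bz\ \text{ in } Q,\\
-\Delta z=cy+dz+w1_\Og\ \text{ in } Q,\\
y=z=0\ \text{ on }\Sigma,\qquad y(\cdot\,,0)=y^0\ \text{ in }\Om.
\end{array}\right.
\end{equation}
Here $b,c,d\in\R$, and $d$ is smaller than the first Dirichlet eigenvalue $\mu_1$ of $-\Delta$. The reaction term will always have the form
\begin{equation}\label{F}
\left\{\begin{array}{l}
F_0(s)=as+\alpha s^++r(s),\qquad a,\alpha\in\R,\\
r\text{ is bounded and globally Lipschitz-continuous},\quad r(0)=0.
\end{array}\right.
\end{equation}
Typical examples are $|s|$, $\sqrt{1+s^2}-1$, $\sin s$ and $s^2/(1+s^2)$.

For either system, the {\it cost of null controllability} is
$$
\Cost(T)=\sup_{\|y^0\|\leq1}\ \inf\bigl\{\|\text{control}\|_{L^2(\Og\times(0,T))}:\ y(\cdot\,,T)=0\bigr\},
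$$
with $\inf\emptyset=+\infty$. One may also require $z$ to vanish near $t=T$. This is achieved by finishing at time $T/2$, and does not affect our results.

Fern\'andez-Cara, Limaco and de Menezes~\cite{FLM} proved that, when $bc\neq0$, both systems are null-controllable at any time, for every globally Lipschitz $F_0$ vanishing at $0$. Their Carleman estimates give $\Cost(T)\leq e^{C/T}$. Related systems have since been treated in~\cite{BH,CGP,FLM2,PL}; in particular, \cite[Theorem~1.3]{BH} gives a bound of the same form for a linear parabolic-elliptic system with nonlocal couplings. For the heat equation, the order $e^{C/T}$ is optimal~\cite{Gu,Mi}. We know of no smaller upper bound for systems of this type with a localized control.

The proof in~\cite{FLM} regards $F_0(y)/y$ as a bounded potential, so it cannot distinguish one reaction term from another. We ask whether the true cost does. It turns out that there are three different laws.

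\begin{theorem}\label{main}
Assume \eqref{F} and $bc\neq0$. For each of \eqref{S1} and \eqref{S2}, the following holds as $T\to0$.
\begin{enumerate}
\item[\rm(i)] If $\alpha\neq0$, then $\ \log\Cost(T)\asymp\log(1/T)$.
\item[\rm(ii)] If $\alpha=0$, $r\not\equiv0$ and, for some $\beta\in\R$,
\begin{equation}\label{reg}
r(s)+r(-s)=\beta|s|+O(s^2)\quad\text{as } s\to0,
\end{equation}
then $\ \log\Cost(T)\asymp T^{-1/2}\log^{3/2}(1/T)$.
\item[\rm(iii)] If $\alpha=0$ and $r\equiv0$, then $\ \log\Cost(T)\asymp1/T$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{uncoupled}
Assume \eqref{F} and $bc=0$. Then, for each of \eqref{S1} and \eqref{S2}, $\Cost(T)\geq e^{1/(CT)}$ for all small $T$.
\end{theorem}

Thus, within the class \eqref{F}, the cost is bounded by a power of $1/T$ if and only if $\alpha bc\neq0$; indeed, the lower bound in (ii) does not use \eqref{reg}. The reactions $|s|$ and $\sqrt{1+s^2}-1$ fall under (i), while $\sin s$ and $s^2/(1+s^2)$ fall under (ii). Condition \eqref{reg} holds if $r$ is odd, or if it is $C^2$ on $[-\delta,0]$ and on $[0,\delta]$ for some $\delta>0$. We do not identify the optimal constants. In particular, the exponent obtained in (i) is not explicit.

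By scaling, the unit ball can be replaced by any fixed ball. If $r\equiv0$, the systems are positively homogeneous and $\Cost(T)$ is the best constant in the estimate $\|\text{control}\|\leq C\|y^0\|$ of~\cite{FLM}. In general the two quantities differ, since that estimate also covers infinitesimal data.

The gain comes from the following mechanism. Put $G=(-\Delta-d)^{-1}$. Because the elliptic equation responds instantaneously, any fixed function $G^jg$, with $g\in C_c^\infty(\Og)$, can be added to the state at a cost that is polynomial in the time and the precision. A linear system needs larger and larger $j$ to resolve small scales. We will show that a single finite-dimensional space of such functions contains elements that are positive only on a tiny set, located anywhere in $\Om$. The nonlinearity cuts out these positive parts, and they act as sources far from $\Og$. In case (ii) these sources are weak, so the state must first be reduced to a power of $T$. This takes $j\asymp(T^{-1}\log(1/T))^{1/2}$ steps, each of which multiplies the cost by a power of $1/T$.

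Several ideas are borrowed. Producing new directions by large and short excursions is the saturation method of Jurdjevic and Kupka~\cite{JK} and Agrachev and Sarychev~\cite{AS}. We use a quantitative version of the scaling argument of Glatt-Holtz, Herzog and Mattingly~\cite{GHM}, who also combine it with Brouwer's theorem. Approximation through peak functions goes back to Korovkin~\cite{Ko}, and the alternation of control and dissipation to Lebeau and Robbiano~\cite{LR}.

Section~\ref{sec2} collects notation and known estimates. All the lower bounds are proved in Section~\ref{sec3}. Section~\ref{sec4} establishes approximate controllability at polynomial cost, and Section~\ref{sec5} deduces the upper bounds. The peak functions are constructed in Section~\ref{sec6} (Appendix~A).

\section{Some preliminary estimates}\label{sec2}

Let $A=-\Delta-d$, with domain $H^2(\Om)\cap H^1_0(\Om)$. This operator is self-adjoint and positive, and $G=A^{-1}$. We set $\gamma=bc$ and $\|h\|_1=\|A^{1/2}h\|$. We denote by $E_K$ the span of the eigenfunctions of $A$ with eigenvalue at most $K$, and by $\Pi_K$ the orthogonal projector on $E_K$. Once $z$ is eliminated, both systems read
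\begin{equation}\label{eq}
y_t+Ay=\Phi(y)+u,\qquad \Phi(y)=(a-d)y+\alpha y^++r(y)+\gamma Gy,
\end{equation}
with $u=v1_\Og$ or $u=bG(w1_\Og)$. Let $L$ be a Lipschitz constant of $\Phi$ in $L^2(\Om)$. We will also use the self-adjoint operator $\Ls=\Delta+a+\gamma G$. The change $y\mapsto-y$ preserves the cost and replaces $(a,\alpha,r(s))$ by $(a+\alpha,-\alpha,-r(-s))$. Hence we assume from now on that $\alpha\geq0$.

A {\it move} is a pair $m=(\tau,u)$, where $\tau\in[0,1]$ and $u\in L^\infty(0,\tau;D(A))$ takes values in $C_c^\infty(\Og)$. Its {\it duration} is $\tau$ and its {\it size} is $\operatorname{ess\,sup}\|Au(t)\|$. If $b\neq0$, a move is realized in \eqref{S1} by $v=u$ and in \eqref{S2} by $w=Au/b$. The norms of these controls are at most $C$ times the size.

We write $S_my^0$ for the solution to \eqref{eq} at time $\tau$, and $S(t)$ for the uncontrolled flow. A family of moves $m(\xi)$ is called {\it continuous} if $(\xi,y)\mapsto S_{m(\xi)}y$ is continuous. This property is preserved by concatenation. Duhamel's formula and Gronwall's lemma give, for $t\leq1$,
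\begin{equation}\label{duh}
\begin{array}{c}
\|S_my-S_m\tilde y\|\leq e^{L\tau}\|y-\tilde y\|,\qquad \|S(t)y\|_1\leq Ct^{-1/2}\|y\|,\\[3pt]
\|S_my-S_m0-e^{-\tau A}y\|\leq C\tau\|y\|.
\end{array}
\end{equation}
In particular,
\begin{equation}\label{shift}
\|S_mg-S_m0-g\|\leq C\tau^{1/2}\|g\|_1\qquad\forall g\in H^1_0(\Om).
\end{equation}
Let $m$ be the concatenation of $m_1,\dots,m_n$, with total duration $\tau\leq1$, and let $g_i\in H^1_0(\Om)$. Applying \eqref{shift} to the partial sums of the $g_i$, we get
\begin{equation}\label{concat}
\Bigl\|S_m0-\sum_i g_i\Bigr\|\leq C\sum_i\|S_{m_i}0-g_i\|+Cn\tau^{1/2}\sum_i\|g_i\|_1 .
\end{equation}

The next four results are known.

\begin{lemma}[\cite{FLM}]\label{known}
If $bc\neq0$, both systems have, for all $T\leq1$ and $y^0\in L^2(\Om)$, null controls of norm at most $e^{C_0/T}\|y^0\|$.
\end{lemma}

To see the dependence on $T$, take $\lambda$ fixed and $s$ a fixed multiple of $T+T^2$ in the Carleman estimates of \cite[Propositions~2.2 and~2.3]{FLM}. The weights on the right are then bounded independently of $T$. The weight of the zero order term on the left is at least $e^{-C/T}$ for $T/4\leq t\leq3T/4$. So the observability constants are at most $e^{C/T}$, uniformly for potentials in a ball of $L^\infty(Q)$. The fixed-point argument of \cite[Section~4]{FLM} preserves this bound.

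\begin{lemma}[\cite{JL,LZ}]\label{spec}
Let $\chi\in C_c^\infty(\Og)$, $\chi\geq0$, $\chi\not\equiv0$. Then $\|\psi\|^2\leq e^{C\sqrt K}(\chi\psi,\psi)$ for all $K\geq1$ and $\psi\in E_K$.
\end{lemma}

We fix a ball $B$ with $\overline B\subset\Om\setminus\overline\Og$.

\begin{lemma}\label{gauss}
There exists $\sigma>0$ such that, if $\varphi_t-\Delta\varphi=a_*(x,t)\varphi$ with Dirichlet conditions, $a_*$ is bounded and $\varphi(0)$ is supported in $B$, then
$$
\|\varphi(t)\|_{L^2(\Og)}\leq e^{\|a_*\|_\infty}e^{-\sigma/t}\|\varphi(0)\|\quad\text{for } 0<t\leq1.
$$
\end{lemma}

This is the energy estimate for $e^{\lambda\operatorname{dist}(x,B)}\varphi$, with $\lambda=\operatorname{dist}(B,\Og)/(2t)$.

\begin{lemma}[\cite{BT}]\label{quot}
Let $h_t+Ah=R(t)h$ and $h(0)\neq0$, where the $R(t)$ are operators on $L^2(\Om)$, continuous in $t$, of norm at most $L$. Then $h(t)\neq0$ for all $t$, and $\Lambda=\|h\|_1^2/\|h\|^2$ satisfies, for a.e.\ $t>0$,
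$$
\Lambda'\leq L^2/2,\qquad |(\log\|h\|)'+\Lambda|\leq L .
$$
\end{lemma}

Indeed, as long as $h\neq0$, one has $\|h\|^2\Lambda'=-2\|(A-\Lambda)h\|^2+2((A-\Lambda)h,Rh)$, and the second inequality comes from the energy identity. Together, the two inequalities prevent $h$ from vanishing.

\section{The lower bounds for the cost}\label{sec3}

We need functions that stay supported in $B$ after many applications of $G$.

\begin{lemma}\label{test}
For each $n\geq1$ there exists $\varphi_n\in A^nC_c^\infty(B)$ with $\|\varphi_n\|=1$ and $(A\varphi_n,\varphi_n)\leq Cn^2$.
\end{lemma}

\Proof
Take $\chi_n\in C_c^\infty(B)$, equal to $1$ on a fixed ball $B'$, with $|\partial^\nu\chi_n|\leq(Cn)^{|\nu|}$ for $|\nu|\leq4n$; see \cite[Section~1.4]{Ho}. Let $g=\chi_n\cos(\kappa x_1)$, where $\kappa^2=n^2+|d|$. Leibniz's rule gives $\|A^{2n}g\|\leq(Cn)^{4n}$. In $B'$ we have $A^ng=(\kappa^2-d)^n\cos(\kappa x_1)$, whence $\|A^ng\|\geq n^{2n}/C$. For $\varphi_n=A^ng/\|A^ng\|$, Jensen's inequality yields $(A\varphi_n,\varphi_n)\leq\|A^n\varphi_n\|^{1/n}\leq Cn^2$.
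\Fin

\Proof[ of the lower bounds in Theorem~\ref{main}]
If $y^0$ is a fixed unit vector, then $\|S(T)y^0\|\geq1/2$ for small $T$. A control changes the final state by at most $CT^{1/2}$ times its norm. Hence $\Cost(T)\geq T^{-1/2}/C$, which suffices for (i).

Now let $\alpha=0$. For $i\in\{0,1\}$ and $t\leq T$, write
$$
G^ie^{t\Ls}\varphi_n=e^{t(\Delta+a)}\sum_{j\geq0}\frac{(t\gamma)^j}{j!}\,G^{i+j}\varphi_n .
$$
The sum of the terms with $j<n$ is supported in $B$ and has norm at most $C$. The rest of the series has norm at most $CT^n$. By Lemma~\ref{gauss},
$$
\|G^ie^{t\Ls}\varphi_n\|_{L^2(\Og)}\leq C(e^{-\sigma/T}+T^n).
$$
If a control drives $y^0=\varphi_n$ to zero, then
$$
0=(e^{T\Ls}\varphi_n,\varphi_n)+\int_0^T\bigl(u+r(y),e^{(T-t)\Ls}\varphi_n\bigr)\,dt .
$$
By Jensen's inequality, the first term is at least $e^{T(\Ls\varphi_n,\varphi_n)}\geq e^{-C_1n^2T}$. Using $i=0$ for \eqref{S1} and $i=1$ for \eqref{S2}, we obtain
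\begin{equation}\label{low}
e^{-C_1n^2T}\leq CT\|r\|_\infty+C(e^{-\sigma/T}+T^n)\,\Cost(T)\qquad\forall n\geq1.
\end{equation}

If $r\equiv0$, take $n=\lfloor(\sigma/2C_1)^{1/2}/T\rfloor$. The left-hand side is at least $e^{-\sigma/(2T)}$, and $T^n\leq e^{-\sigma/T}$ for small $T$. Hence $\Cost(T)\geq e^{\sigma/(2T)}/C$.

If $r\not\equiv0$, take $n=\lfloor(\log(1/T)/(2C_1T))^{1/2}\rfloor$. The left-hand side is at least $T^{1/2}$, and $e^{-\sigma/T}\leq T^n$ for small $T$. Hence $\Cost(T)\geq T^{1/2-n}/C$, which is the lower bound in (ii).
\Fin

Together with Lemma~\ref{known}, this proves (iii).

\medskip
\Proof[ of Theorem~\ref{uncoupled}]
Fix $g\in C_c^\infty(B)$ with $g\geq0$ and $\|g\|=1$, and suppose that $y^0=-g$ is driven to zero. Since $\gamma=0$,
$$
y_t-\Delta y=a_*y+r(y)+u,\qquad a_*=a+\alpha1_{\{y>0\}} .
$$
Let $\varphi$ solve $-\varphi_t-\Delta\varphi=a_*\varphi$ with Dirichlet conditions and $\varphi(T)=g$. Then $\varphi\geq0$, $\|\varphi(0)-g\|\leq CT$ and $\|A\varphi\|_{L^2(Q)}\leq C$. Moreover, Lemma~\ref{gauss} applies in reversed time.

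For \eqref{S1}, integrating $\frac{d}{dt}(y,\varphi)$ gives $(g,\varphi(0))\leq CT+Ce^{-\sigma/T}\|v\|_{L^2}$, and the result follows.

For \eqref{S2}, we compute instead
$$
\frac{d}{dt}(A^{1/2}y,A^{1/2}\varphi)=\alpha\bigl[(y^+,A\varphi)-(1_{\{y>0\}}Ay,\varphi)\bigr]+(r(y),A\varphi)+b(w1_\Og,\varphi).
$$
The bracket is non-positive, by Kato's inequality $\Delta y^+\geq1_{\{y>0\}}\Delta y$. Therefore $(Ag,\varphi(0))\leq CT^{1/2}+Ce^{-\sigma/T}\|w\|_{L^2}$. The left-hand side is at least $\|g\|_1^2-CT$, and we conclude as before.
\Fin

\section{Approximate controllability at polynomial cost}\label{sec4}

In this section and the next, $\gamma\neq0$ and we are in case (i) or (ii). In case (ii) with $\beta=0$, we put
$$
I=\int_0^\infty\bigl(r(s)+r(-s)\bigr)\,s^{-2}\,ds .
$$
After changing $y$ into $-y$ if necessary, we assume in case (ii) that either $\beta>0$, or $\beta=0$ and $I\geq0$. The letter $k$ stands for various exponents. They never depend on the large parameters $M$ and $P$. Our aim is the following result.

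\begin{proposition}\label{approx}
There exists $k$ with this property. For each $M\geq2$ there are a number $\eta\in[M^{-k},1]$ and a continuous family of moves $m(\xi)$, defined for $\|\xi\|_1\leq M$, of duration at most $1/M$ and size at most $M^k$, such that
$$
\|S_{m(\xi)}0-\eta\xi\|\leq\eta/M .
$$
In case {\rm(i)}, one can take $\eta=1$.
\end{proposition}

Let us introduce the spaces
$$
\Hs_j=G^jC_c^\infty(\Og),\qquad \Hs=\bigcup_{j\geq0}\Hs_j .
$$
They satisfy $A\Hs_j\subset\Hs_j\subset\Hs_{j+1}$ and $A\Hs=\Hs$. We fix $h_*=G\chi\in\Hs_1$, with $\chi$ as in Lemma~\ref{spec}, and we set $\rho(x)=\operatorname{dist}(x,\Gamma)$. Since $d<\mu_1$, the maximum principle and Hopf's lemma give $\rho/C\leq h_*\leq C\rho$.

The geometric ingredient, proved in Appendix~A, is this.

\begin{proposition}\label{peak}
There exist a finite-dimensional space $V_*\subset\Hs$ containing $h_*$ and a constant $C$ such that, for every $x_0\in\Om$, some function $q$ satisfies $h_*q\in V_*$, $\|h_*q\|\leq C$ and
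$$
\rho(x_0)^2|x-x_0|^2\leq q(x)\leq C|x-x_0|^2\qquad\forall x\in\Om .
$$
\end{proposition}

Let $V\subset\Hs$ be finite-dimensional, and let $\Theta:V\to H^1_0(\Om)$ satisfy $\|\Theta(h)\|_1\leq C\|h\|$. We call $\Theta$ {\it cheap} if there exists $k$ such that, for each $P\geq2$, there is a continuous family of moves $m(h)$, defined for $h\in V$ with $\|h\|\leq P$, satisfying
$$
\text{duration}\leq1/P,\qquad\text{size}\leq P^k,\qquad\|S_{m(h)}0-\Theta(h)\|\leq1/P .
$$
Replacing $P$ by a high power of $P$ and using \eqref{concat}, we see that a sum of cheap maps is cheap. So is $\Theta\circ f$, if $\Theta$ is cheap and $f:V'\to V$ is continuous with $\|f(h)\|\leq C\|h\|$.

\begin{lemma}\label{sat}
Let $V\subset\Hs$ be finite-dimensional. Then the identity is cheap on $V$. Moreover, there exists $k$ such that, for each $P\geq2$, there is a continuous family of moves $m(h,t)$, defined for $h\in V$, $\|h\|\leq P$ and $t\in[0,1/2]$, of duration at most $t+1/P$ and size at most $P^k$, with
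\begin{equation}\label{nl}
\|S_{m(h,t)}0-t(\alpha h^++r(h))\|\leq Ct^{3/2}\|h\|+1/P .
\end{equation}
\end{lemma}

\Proof
We prove the first assertion for subspaces of $\Hs_j$, by induction on $j$. For $j=0$, the move $(\tau,h/\tau)$ satisfies $\|S_m0-h\|\leq C\tau\|h\|$. It suffices to take for $\tau$ a negative power of $P$.

Assume the assertion for $j$, and let $V\subset\Hs_j$. For $h\in V$ we have $\|\Phi(h)-Ah\|_1\leq C\|h\|$ and
$$
S(t)h-h=\int_0^te^{-(t-s)A}\bigl(\Phi(S(s)h)-Ah\bigr)\,ds .
$$
This gives first $\|S(t)h-h\|\leq Ct\|h\|$, and then
$$
\|S(t)h-h-t(\Phi(h)-Ah)\|\leq Ct^{3/2}\|h\| .
$$
Concatenate a move approximating $h$, a free evolution of length $t$, and a move approximating $-h-t((a-d)h-Ah)\in V+AV$. The first and last moves are provided by the induction hypothesis, used with a high power of $P$. By \eqref{duh} and \eqref{shift}, the resulting move has the duration, size and continuity stated in the lemma, and
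\begin{equation}\label{nl0}
\|S_m0-t(\alpha h^++r(h)+\gamma Gh)\|\leq Ct^{3/2}\|h\|+1/P .
\end{equation}

Apply \eqref{nl0} with $(h,t,P)$ replaced by $(Rh,1/R,R^2)$, where $R$ is a high power of $P$. As $r$ is bounded, we reach $\Theta(h):=\alpha h^++\gamma Gh$ with an error at most $CR^{-1/2}P$. So $\Theta$ is cheap on every finite-dimensional subspace of $\Hs_j$.

Choose $\bar h\in\Hs_j$, $\bar h\geq0$, such that $|h|\leq\|h\|\bar h$ for all $h\in V$. We can take a multiple of a cut-off function if $j=0$, and a multiple of $h_*$ otherwise. Then
$$
\gamma Gh=\Theta(h+\|h\|\bar h)+\Theta(-\|h\|\bar h)-\alpha(h+\|h\|\bar h).
$$
Hence $\gamma G$ is cheap on $V$. Since $\gamma\neq0$, the identity is cheap on $GV$, and the induction is complete.

Now that the identity is cheap on $V+AV+GV$, the last of the three moves can also subtract $t\gamma Gh$. This turns \eqref{nl0} into \eqref{nl}.
\Fin

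Put $r_0(s)=s^+$ in case (i) and $r_0=r$ in case (ii). We denote by $\Ks_P$ the set of functions
\begin{equation}\label{cone}
\zeta=h_0+\sum_{j=1}^n\lambda_j\,r_0(h_j),\qquad h_j\in V_*,\quad\lambda_j\geq0,\quad n,\ \lambda_j,\ \|h_j\|\leq P .
\end{equation}
The sign condition reflects the fact that the $\lambda_j$ play the role of waiting times.

\begin{lemma}\label{reach}
There exist $k_0$ and $k$ with the following property. Let $P\geq2$, and set $\eta=1$ in case {\rm(i)} and $\eta=P^{-k_0}$ in case {\rm(ii)}. For each $\zeta$ as in \eqref{cone}, there is a move of duration at most $1/P$ and size at most $P^k$ with $\|S_m0-\eta\zeta\|\leq\eta/P$. For fixed $n$, it depends continuously on the $h_j$ and $\lambda_j$.
\end{lemma}

\Proof
In case (i) we have $\alpha>0$. Using \eqref{nl} with $(Rh/\alpha,1/R)$ in place of $(h,t)$, we see as above that $h\mapsto h^+$ is cheap on $V_*$. Since $\lambda_jh_j^+=(\lambda_jh_j)^+$, the claim follows from \eqref{concat}.

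In case (ii), use Lemma~\ref{sat} with parameter $\eta^{-2}$. We concatenate a move approximating $\eta h_0$ and the moves $m(h_j,\eta\lambda_j)$. The total duration is at most $C\eta P^2$. By \eqref{concat} and \eqref{nl}, the error is at most
$$
CP\bigl((\eta P)^{3/2}P+\eta^2\bigr)+CP(\eta P^2)^{1/2}\eta P^3\leq C\eta^{3/2}P^5 .
$$
It suffices to take $k_0$ large.
\Fin

Next, we show that the nonlinearity produces cut-off functions.

\begin{lemma}\label{bump}
There exist $\theta\in(0,1]$, an exponent $k$ and a continuous function $\phi:[0,\infty)\to[0,1]$, with $\phi\geq1/2$ on $[0,1/2]$ and $\phi=0$ on $[1,\infty)$, such that the following holds. If $P\geq2$, $X\geq0$, $h_*X\in V_*$ and $\|h_*X\|\leq P$, then $h_*^\theta\phi(X)$ is within $1/P$ of an element of $\Ks_{P^k}$, uniformly in $\Om$.
\end{lemma}

\Proof
In case (i), take $\theta=1$ and $\phi(s)=(1-s)^+$, so that $h_*\phi(X)=(h_*-h_*X)^+$.

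In case (ii), call $g:\R\to\R$ {\it available} if, for some $k$ and all $P\geq2$, it is within $1/P$ on $[-P,P]$ of a sum $\sum_{j\leq n}\lambda_jr(\mu_js)$ with $\lambda_j\geq0$ and $n,\lambda_j,|\mu_j|\leq P^k$. Since $r$ is Lipschitz, it is equivalent to allow integrals of $r(\mu s)$ against positive measures whose mass and support are bounded by a power of $P$. Set $r_e(s)=r(s)+r(-s)$.

If $\beta>0$, then $\mu^{-1}r_e(\mu s)=\beta|s|+O(\mu s^2)$ for $\mu>0$. If $\beta=0$, then
\begin{equation}\label{avg}
\int_{1/R\leq|\mu|\leq R}r(\mu s)\,\frac{d\mu}{\mu^2}=I|s|+O\Bigl(\frac{1+s^2}{R}\Bigr).
\end{equation}
Thus $|s|$ is available unless $\beta=I=0$. As $2s^+=s+|s|$, we then conclude as in case (i).

Suppose that $\beta=I=0$. The even and odd parts of $r$ do not both vanish. The Mellin transform $\int_0^\infty\tilde r(\mu)\mu^{-1-\theta}d\mu$ of a non-zero part $\tilde r$ is holomorphic for $0<\operatorname{Re}\theta<1$ and is not identically zero. So it is non-zero at some real $\theta\in(0,1)$. Therefore, one of the functions $g(s)=|s|^\theta$ and $g(s)=\operatorname{sgn}(s)|s|^\theta$ can be written as
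$$
g(s)=\int_\R r(\mu s)\,\nu(\mu)\,d\mu,\qquad|\nu(\mu)|\leq C_2|\mu|^{-1-\theta}.
$$
Restricting the integral to $1/R\leq|\mu|\leq R$ produces an error $O(|s|R^{\theta-1}+R^{-\theta})$. On that set, $|\nu|\leq C_2R\mu^{-2}$. Adding the density $C_2R\mu^{-2}$ on $R^{-2}\leq|\mu|\leq R^2$ therefore makes the measure positive. By \eqref{avg}, this changes the integral by $O((1+s^2)/R)$. The same applies to $-\nu$, so both $g$ and $-g$ are available.

Take $\phi\in C_c^\infty(-1,1)$ with $0\leq\phi\leq1$ and $\phi=1$ on $[0,1/2]$. Away from the origin, the Fourier transform $\hat g(\kappa)$ is a non-zero multiple of $|\kappa|^{-1-\theta}$ or of $\operatorname{sgn}(\kappa)|\kappa|^{-1-\theta}$. Define $\omega$ by $\hat\omega=\hat\phi/\hat g$. This is the convolution of $\phi$ with a real homogeneous distribution of degree $-2-\theta$, so $|\omega(t)|\leq C(1+|t|)^{-2-\theta}$. The function $g*\omega-\phi$ grows sublinearly and its Fourier transform is supported at the origin. Hence it is a constant $c_0$, and by homogeneity
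$$
h_*^\theta\phi(X)=\int_\R g(h_*X-th_*)\,\omega(t)\,dt-c_0\,g(h_*).
$$
The region $|t|>R$ contributes $O(P/R)$. On $|t|\leq R$, we replace $\omega\,dt$ by point masses on a grid of mesh $1/R$, with an error $O(R^{-\theta})$. We take for $R$ a high power of $P$ and use that $\pm g$ are available.
\Fin

\Proof[ of Proposition~\ref{approx}]
Let $\|\xi\|_1\leq M$ and $\xi_1=e^{-M^{-6}A}\xi$, so that $\|\xi-\xi_1\|\leq M^{-2}$. Since $D(A^N)\subset C^1(\overline\Om)$, we have
\begin{equation}\label{smooth}
\|e^{-tA}\varphi\|_{C^1(\overline\Om)}\leq Ct^{-N}\|\varphi\| .
\end{equation}
Thus $|\xi_1|\leq M_1h_*$, where $M_1$ is a fixed power of $M$. The function $g=\xi_1+M_1h_*$ satisfies $0\leq g\leq CM_1$.

Let $0<\delta\leq\eps<1$ be small. Consider the cubes $D_j$ of a grid of side $\delta$ that lie in $\{x\in\Om:\rho(x)\geq\eps\}$. They cover $\Om$ except for a set of measure at most $C\eps$. Let $q_j$ be the function given by Proposition~\ref{peak} at the center $x_j$ of $D_j$.

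The function $h_*^\theta\phi(q_j/\delta^2)$ is bounded by $C$ and vanishes for $|x-x_j|\geq\delta/\eps$. It is at least $\eps/C$ for $|x-x_j|\leq\delta/C$. Let $\psi_j$ be this function divided by its integral. Then $0\leq\psi_j\leq C\eps^{-1}\delta^{-N}$, and each point belongs to at most $C\eps^{-N}$ of the supports. Set
$$
\zeta=\sum_j\Bigl(\int_{D_j}g\,dx\Bigr)\psi_j-M_1h_* .
$$
We have $\|\zeta\|\leq CM_1\eps^{-N-1}$. The mass of $g$ in each cube has been displaced by at most $C\delta/\eps$, so
$$
|(\zeta-\xi_1,\varphi)|\leq CM_1\bigl(\delta\eps^{-1}\|\varphi\|_{C^1(\overline\Om)}+\eps^{1/2}\|\varphi\|\bigr)\qquad\forall\varphi\in C^1(\overline\Om).
$$
Using \eqref{duh} and \eqref{smooth}, we find for all $\eta>0$ and $t\in(0,1]$ that
$$
\|\eta^{-1}S(t)(\eta\zeta)-\xi\|\leq CM_1\bigl(\eps^{1/2}+t\eps^{-N-1}+\delta\eps^{-1}t^{-N}\bigr)+t^{1/2}M+M^{-2}.
$$
Choose $\eps$, then $t\leq1/(2M)$, and then $\delta$ as negative powers of $M$, so that the right-hand side is at most $3/(4M)$.

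By Lemma~\ref{bump}, we can replace each $\psi_j$ by a function of the form \eqref{cone}, independent of $\xi$. This gives $\tilde\zeta\in\Ks_P$, where $P\geq2M$ is a fixed power of $M$ and
$$
e^L\bigl(\|\tilde\zeta-\zeta\|+1/P\bigr)\leq1/(4M).
$$
In the representation \eqref{cone} of $\tilde\zeta$, only $h_0$ and the $\lambda_j$ depend on $\xi$, and they do so continuously. The move given by Lemma~\ref{reach} for $\tilde\zeta$, followed by a free evolution of length $t$, has all the required properties.
\Fin

\section{The upper bounds for the semilinear systems}\label{sec5}

Proposition~\ref{approx} leaves a polynomially small error, whereas Lemma~\ref{known} is only affordable for exponentially small states. The next lemma closes this gap.

\begin{lemma}\label{diss}
Let $K\geq L^2$ and $t_1,\eta\in(0,1]$. Let $\Es$ be a continuous map from the closed unit ball of $E_{4K}$ into $L^2(\Om)$, with $\|\Es(\xi)\|\leq1/2$. Then some $\xi$ in this ball satisfies
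$$
\bigl\|S(t_1)\bigl(\eta(\xi+\Es(\xi))\bigr)\bigr\|\leq Ce^{-Kt_1},
$$
where $C$ depends only on $L$.
\end{lemma}

\Proof
Set $y_\xi(t)=S(t)(\eta(\xi+\Es(\xi)))$, $\delta=e^{-Kt_1}$ and
$$
R_\xi(t)h=\frac{(h,y_\xi(t))}{\|y_\xi(t)\|^2+\delta^2}\,\Phi(y_\xi(t)).
$$
Then $\|R_\xi(t)\|\leq L$ and $\|R_\xi y_\xi-\Phi(y_\xi)\|\leq L\delta$. Let $U_\xi$ be the operator $h(0)\mapsto h(t_1)$ for the equation $h_t+Ah=R_\xi(t)h$. It depends continuously on $\xi$ in the operator norm, and
\begin{equation}\label{lin}
\|y_\xi(t_1)-\eta U_\xi(\xi+\Es(\xi))\|\leq C\delta .
\end{equation}

Let $\psi\in E_K\setminus\{0\}$. Lemma~\ref{quot}, applied to the adjoint equation in reversed time, shows that $U_\xi^*\psi\neq0$ and $\|U_\xi^*\psi\|_1^2\leq2K\|U_\xi^*\psi\|^2$. Hence
$$
0<\|U_\xi^*\psi\|\leq\sqrt2\,\|\Pi_{4K}U_\xi^*\psi\| .
$$
It follows that $\Pi_KU_\xi$ maps $E_{4K}$ onto $E_K$. Let $\Xi(\xi)\in E_{4K}$ be the solution of least norm to
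$$
\Pi_KU_\xi(\Xi+\Es(\xi))=0 .
$$
It is continuous in $\xi$, and it has the form $\Pi_{4K}U_\xi^*\psi$ with $\psi\in E_K$. Consequently,
$$
\|\Xi\|^2=(\Xi,U_\xi^*\psi)=-(\Es(\xi),U_\xi^*\psi)\leq\|\Xi\|/\sqrt2 .
$$
So $\Xi$ maps the unit ball into itself, and Brouwer's theorem gives a fixed point~$\xi$.

For this $\xi$, the solution $h$ to the linear equation with $h(0)=\xi+\Es(\xi)$ satisfies $\Pi_Kh(t_1)=0$. If $h\not\equiv0$, then $\Lambda(t_1)\geq K$, and Lemma~\ref{quot} gives $\Lambda\geq K-L^2/2$ on $(0,t_1]$. Hence $\|h(t_1)\|\leq Ce^{-Kt_1}$ in all cases, and \eqref{lin} yields the result.
\Fin

\begin{proposition}\label{small}
There exists $k$ such that, for all small $T$, the following data can be driven to zero in time $T$ by controls of norm at most $T^{-k}$: those with $\|y^0\|\leq1$ in case {\rm(i)}, and those with $\|y^0\|\leq T^k$ in case {\rm(ii)}.
\end{proposition}

\Proof
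Take $M=T^{-2}$ and $K=T^{-3}$, and let $\eta$ be given by Proposition~\ref{approx}. It is enough to consider $\|y^0\|\leq\eta$. The state $y^1=S(T/4)y^0$ satisfies $\|y^1\|_1\leq C\eta T^{-1/2}$. For $\xi$ in the unit ball of $E_{4K}$ and small $T$, we have
$$
\|\xi-y^1/\eta\|_1\leq2T^{-3/2}+CT^{-1/2}\leq M .
$$
We may thus apply the move $m(\xi-y^1/\eta)$, which lasts at most $T^2$. By \eqref{shift}, it takes $y^1$ to $\eta(\xi+\Es(\xi))$, where $\Es$ is continuous and $\|\Es(\xi)\|\leq T^2+CT^{1/2}\leq1/2$.

Choose $\xi$ by Lemma~\ref{diss} with $t_1=T/4$. After a free evolution of that length, the state has norm at most $Ce^{-1/(4T^2)}$. Lemma~\ref{known} drives it to zero in a further time $T/4$, with a control of norm at most $Ce^{4C_0/T-1/(4T^2)}\leq1$. From then on we use no control.
\Fin

This settles case (i). In case (ii), we still have to reduce the unit ball to a power of $T$. Here the nonlinearity is treated as an error.

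\begin{lemma}\label{impulse}
Assume $\alpha=0$. There exists $C_3\geq1$ such that, for $K\geq1$, $\xi\in E_K$, $\tau\in(0,1/2]$ and any integer $n\geq C_3\sqrt K$, some move of duration $\tau$ and size at most $(n/\tau)^{Cn}\|\xi\|$ satisfies
$$
\|S_m0-\xi\|\leq C(2^{-n}+\tau K)\|\xi\|+C\tau .
$$
\end{lemma}

\Proof
Fix non-negative functions $\chi\in C_c^\infty(\Og)$ and $\vartheta\in C_c^\infty(0,1)$, of Gevrey class $2$ and with integral $1$. By Lemma~\ref{spec}, there exists $\psi\in E_{4K}$ with
$$
\Pi_{4K}(\chi\psi)=A^n\xi,\qquad\|\psi\|\leq e^{C\sqrt K}K^n\|\xi\| .
$$
Set $g=\chi\psi$. If $C_3$ is large enough, then
\begin{equation}\label{spill}
\|G^ng-\xi\|\leq(4K)^{-n}\|g\|\leq C2^{-n}\|\xi\| .
\end{equation}
We take
$$
u=\gamma^{-n}(\partial_t-\Delta-a)^n\bigl[\tau^{-1}\vartheta(t/\tau)\,g\bigr].
$$

The function $\cosh(sA^{1/2})\psi$ solves $(\partial_s^2+\Delta+d)\Psi=0$ in $\Om\times(-1,1)$. The interior Cauchy estimates for this equation give $|\partial^\nu\psi|\leq C^{|\nu|+1}|\nu|!\,e^{C\sqrt K}\|\psi\|$ on the support of $\chi$. Only derivatives of order at most $2n+2$ occur in $Au$, and $K\leq n^2$. The bound on the size follows from Leibniz's rule.

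For $f\in C_c^\infty(\Og\times(0,\tau))$, an integration by parts in time shows that
$$
\int_0^\tau e^{(\tau-t)\Ls}(\partial_t-\Delta-a)f\,dt=\gamma G\int_0^\tau e^{(\tau-t)\Ls}f\,dt .
$$
We use this identity $n$ times in Duhamel's formula for $y_t=\Ls y+r(y)+u$. Since $r$ is bounded, we obtain
$$
\Bigl\|S_m0-\int_0^1\vartheta(s)\,e^{\tau(1-s)\Ls}G^ng\,ds\Bigr\|\leq C\tau,
$$
however large the state is at intermediate times. It remains to use \eqref{spill} and the inequality $\|e^{t\Ls}\xi-\xi\|\leq CtK\|\xi\|$.
\Fin

\Proof[ of the upper bound in Theorem~\ref{main}\,{\rm(ii)}]
By Proposition~\ref{small}, there is an integer $J\geq3$ such that, for small $T$, states of norm at most $T^{J-1}$ can be driven to zero in time $T/2$ at polynomial cost. Set
$$
t_1=\frac{T}{4J},\qquad K=\frac{\log(1/T)}{t_1},\qquad n=\lceil C_3\sqrt K\,\rceil,\qquad\tau=T^J .
$$
Given $y$ with $\|y\|\leq1$, let $y'=S(t_1)y$. By \eqref{duh},
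$$
\|y'-\Pi_Ky'\|\leq(e^{-Kt_1}+Ct_1)\|y\|\leq CT\|y\| .
$$
Apply the move of Lemma~\ref{impulse} with $\xi=-\Pi_Ky'$. Using \eqref{duh} again, we get
$$
\|S_my'\|\leq C(T+\tau K+2^{-n})\|y\|+C\tau\leq CT\|y\|+CT^J .
$$
Repeat this cycle $J$ times, starting from $y^0$. For small $T$, this takes less than $T/2$ and leaves a state of norm at most $CT^J\leq T^{J-1}$. Each move has size at most
$$
C(n/\tau)^{Cn}\leq\exp\bigl(CT^{-1/2}\log^{3/2}(1/T)\bigr).
$$
The polynomial cost of the final stage is absorbed in this bound.
\Fin

\section{Appendix A: The construction of the peak functions}\label{sec6}

This appendix contains the proof of Proposition~\ref{peak}. We start with a density property.

\begin{lemma}\label{dense}
$\Hs$ is dense in $D(A^l)$ for every integer $l\geq0$.
\end{lemma}

\Proof
Since $A\Hs=\Hs$, it is enough to take $l=0$. If $\varphi\perp\Hs$, then $G^j\varphi=0$ in $\Og$ for all $j\geq0$. Each eigenprojector of $G$ is a norm limit of polynomials in $G$. So each spectral component of $\varphi$ vanishes in $\Og$. These components are analytic in the connected set $\Om$, whence $\varphi=0$.
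\Fin

\Proof[ of Proposition~\ref{peak}]
Fix $l\geq3$ with $D(A^l)\subset C^6(\overline\Om)$, and put
$$
\Xs=\{h/h_*:\ h\in C^\infty(\overline\Om)\cap D(A^l)\},\qquad\Xs_0=\{h/h_*:\ h\in\Hs\}.
$$
As $h_*$ vanishes exactly to first order on $\Gamma$, these are spaces of smooth functions on $\overline\Om$. Both contain the constants, and $C_c^\infty(\Om)\subset\Xs$. By Lemma~\ref{dense}, $\Xs_0$ is dense in $\Xs$ for the $C^5$ norm.

It suffices to find $q$, in a fixed bounded subset of a fixed finite-dimensional subspace of $\Xs_0$, such that
\begin{equation}\label{goal}
q(x_0)=0,\qquad\nabla q(x_0)=0,\qquad q(x)\geq\rho(x_0)^2|x-x_0|^2/C .
\end{equation}
We then multiply $q$ by a constant, and the upper bound follows from Taylor's formula. The difficulty is to keep the dimension bounded as $x_0$ approaches $\Gamma$. When $N=1$, the tangential variables below are simply absent.

\medskip\noindent
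{\sc Step 1: Expansions at the boundary.}
In normal coordinates near $\Gamma$, we have $A=-\partial_\rho^2+\kappa\,\partial_\rho+A'$, where $\kappa$ is smooth and $A'$ is a tangential operator of order $2$. Write the Taylor expansion of $h$ as $\sum h_j\rho^j$, with $h_j\in C^\infty(\Gamma)$. The condition $A^jh=0$ on $\Gamma$ expresses $h_{2j}$ in terms of $h_0,\dots,h_{2j-1}$. Hence, for smooth $h\in D(A^l)$, the coefficients $h_1,h_3,h_5$ can be prescribed freely, while $h_0=0$ and $2h_2=\kappa h_1$. The last relation also holds for $Ah$. This shows that $h_4$ is a smooth multiple of $h_3$ plus a tangential operator of order at most $2$ applied to $h_1$.

The function $h_*$ obeys the same relations. Dividing by it, we find that the coefficients of $X\in\Xs$ satisfy
\begin{equation}\label{jets}
X_1=0,\qquad X_3=\mathcal D_0X_2+\mathcal D_2X_0,
\end{equation}
where $\mathcal D_i$ is a fixed tangential operator of order at most $i$. The coefficients $X_0,X_2,X_4\in C^\infty(\Gamma)$ can be prescribed freely.

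\medskip\noindent
{\sc Step 2: Model functions.}
Fix $p_0\in\Gamma$ and a chart of $\Gamma$ around it. For $p\in\Gamma$ near $p_0$, let $x'$ denote the coordinates of this chart, translated so that $p$ is the origin. Let $\mathcal J_pX$ be the list of the derivatives at $p$ of $X_0$, $X_2$ and $X_4$, up to the orders $4$, $2$ and $0$ respectively.

By Step~1 and density, $\mathcal J_{p_0}$ is surjective on $\Xs_0$. Choose a finite-dimensional $Y\subset\Xs_0$ on which it is bijective. For $p$ near $p_0$, the maps $\mathcal J_p|_Y$ have uniformly bounded inverses. Since $X_1=0$, we obtain uniformly bounded $U_i,Z',Z\in Y$, depending on $p$, with
$$
U_i=x'_i+O(|x-p|^3),\quad Z'=|x'|^2+O(|x-p|^3),\quad Z=\rho^2+O(|x-p|^3).
$$

Suppose now that $W\in\Xs$ and $\mathcal J_pW=\mathcal J_p(|x'|^4+\rho^4)$. Then \eqref{jets} gives $W_3=O(|x'|^2)$, so that
\begin{equation}\label{W}
W=|x'|^4+\rho^4+O(|x-p|^5),
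\end{equation}
with a constant controlled by $\|W\|_{C^5}$.

For $p=p_0$, there is such a function $\widetilde W\in\Xs$ that is positive on $\overline\Om\setminus\{p_0\}$. Indeed, choose its trace positive on $\Gamma\setminus\{p_0\}$, and add a suitable non-negative element of $C_c^\infty(\Om)$. Fix $\widehat W\in\Xs_0$ very close to $\widetilde W$ in $C^5$. For $p$ very close to $p_0$, let $W\in\widehat W+Y$ be determined by $\mathcal J_pW=\mathcal J_p(|x'|^4+\rho^4)$. Then $W$ is close to $\widetilde W$ in $C^5$. Using \eqref{W} in a fixed neighborhood of $p_0$, and the positivity of $\widetilde W$ outside it, we get
$$
W(x)\geq|x-p|^4/C\qquad\forall x\in\overline\Om .
$$

\noindent
{\sc Step 3: Points near the boundary.}
Let $x_0$ have normal coordinates $(p,t)$, with $p$ as above and $t=\rho(x_0)$ small. We look for $q$ in the form
$$
q=W+t^2Z'-(2+\eps_N)t^2Z+t^3\sum_{i=1}^{N-1}\eps_iU_i+(1+\eps_0)t^4 .
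$$
Suppose first that all the $\eps_i$ vanish. As $t\to0$, the function $t^{-4}q(tx',t\rho)$ then converges to
$$
q_\infty=|x'|^4+|x'|^2+(\rho^2-1)^2\ \geq\ |x'|^2+(\rho-1)^2 .
$$
The convergence holds in $C^2$ on bounded subsets of $\{\rho\geq0\}$, uniformly in $p$. The rescaled coefficients of $\eps_0,\eps_i,\eps_N$ converge in the same way to $1,x'_i,-\rho^2$, whose first order jets at $(0,1)$ are linearly independent. Hence we can choose $\eps_0,\dots,\eps_N$, tending to zero with $t$, such that $q(x_0)=0$ and $\nabla q(x_0)=0$.

Fix a large $R$. If $|x-p|\geq Rt$, then
$$
q\geq|x-p|^4/C-Ct^2|x-p|^2\geq t^2|x-p|^2\geq t^2|x-x_0|^2/4 .
$$
The region $|x-p|\leq Rt$ rescales into a fixed half-ball. There, $t^{-4}q(tx',t\rho)-q_\infty$ tends to zero in $C^2$ and vanishes with its gradient at $(0,1)$. For small $t$, its absolute value is therefore at most $\frac12(|x'|^2+(\rho-1)^2)$. This proves \eqref{goal}.

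Covering $\Gamma$ by finitely many neighborhoods, we treat in this way all $x_0$ with $\rho(x_0)\leq t_0$, for some $t_0>0$.

\medskip\noindent
{\sc Step 4: The remaining points.}
Take $\chi_1\in C_c^\infty(\Om)$ with $0\leq\chi_1\leq1$ and $\chi_1=1$ where $\rho\geq t_0/2$. If $\rho(x_0)\geq t_0$, the function
$$
\tilde q=\chi_1|x-x_0|^2+1-\chi_1
$$
is at least $|x-x_0|^2/C$. It is a combination, with bounded coefficients, of $1$, $\chi_1$, the $\chi_1x_i$ and $\chi_1|x|^2$. Replace these functions by fixed elements of $\Xs_0$ that are $\delta$-close to them in $C^2$. Then restore the conditions $q(x_0)=0$ and $\nabla q(x_0)=0$ by adding $O(\delta)$ multiples of $1$ and of the approximations of the $\chi_1x_i$. Taylor's formula gives $|q-\tilde q|\leq C\delta|x-x_0|^2$, and \eqref{goal} follows for a fixed small $\delta$.
\Fin

\end{document}
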